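# Learning from One Aggregate Score: Optimal Small-Gap Regret for Constrained Multi-resource Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller chooses one of $Q$ signals for each of $K$ resources, within a fixed but arbitrary feasible region, and receives one aggregate score every $\chi$ timesteps. Expected utility is additive over resources, and the total utility per timestep lies in $[0,1]$. Let $d=QK$. For stationary utilities with a unique optimum and gap $\Delta$, we give an algorithm whose expected regret over $T$ timesteps is $O\big(\frac d\Delta(K+\ln_+\frac{T\Delta^2}{d})\big)+\chi dK\,\mathrm{polylog}(2d)$. In the leading term, $K$ replaces the $K\ln Q$ of phased elimination. We prove a matching lower bound, in the worst case over regions, when $Q\ge2$, $\Delta\le1/(\chi d^2)$ and $T\ge2dK/\Delta^2$. For utilities chosen by an oblivious adversary, we show that every region admits expected regret $O(\sqrt{dK\chi T})$. This closes the logarithmic gap to the known lower bound for combinatorial bandits with aggregate feedback. Both upper bounds come from a new concave potential that groups frequently co-occurring signals into blocks. The policies use no side information and are not computationally efficient.**

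***Index Terms*—Combinatorial bandits, aggregate feedback, multi-resource control, regret bounds**

## I. Introduction

An Open RAN controller can shape user demand by posting a control signal for each resource. Applications report only their overall satisfaction, and they do so infrequently. Zhang et al. [1] model this as a combinatorial bandit with $d=QK$ base arms. With a failure probability that is inverse polynomial in $T/\chi$, their main theorem gives regret
$$O\big(\chi\Lambda\, d^2\ln^3(T/\chi)/\Delta\big).$$
The factor $\Lambda\le1$ records the benefit of side information. We compare with $\Lambda=1$, the case in which that information does not help.

Phased elimination [2, Ch. 22] already improves the leading term to $d(K\ln Q+\ln T)/\Delta$. Here $K\ln Q$ is the logarithm of the number of signal vectors. The same quantity appears in the adversarial bound $\sqrt{dTK\ln Q}$ for $\chi=1$ [3]. We ask whether it is necessary when the feasible region is arbitrary.

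There are two **research challenges**. Constraints can make base arms nearly linearly dependent, so a score may reveal almost nothing about any single one. A gap-dependent guarantee must also rule out exponentially many competitors without paying for a union bound over them.

We make the following **technical contributions**, for a fixed region, a known horizon and bounded utilities.

First, we construct a concave potential of range $O(K)$ that does the work of Shannon entropy, whose range can be $K\ln Q$ (Proposition 1).

Second, for stationary utilities with a unique optimum, we obtain the leading regret term $\frac d\Delta(K+\ln_+\frac{T\Delta^2}d)$. The other terms are bounded independently of $T$ and $\Delta$ (Theorem 1).

Third, against an oblivious adversary, we obtain expected regret $O(\sqrt{dK\chi T})$ on every region (Theorem 2).

Finally, for $Q\ge2$, $\Delta\le1/(\chi d^2)$ and $T\ge2dK/\Delta^2$, we show that the rate of Theorem 1 is optimal in the worst case over regions (Theorem 3 and Corollary 1).

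Section II reviews earlier work and Section III gives the model. Section IV presents the algorithms and their analysis, Section V proves lower bounds, and Section VI concludes.

## II. Related Work

**Gap-dependent bounds.** The analysis in [1] builds on confidence ellipsoids [4], which were later sharpened in [5]. Instance-dependent methods [6], [7] can beat worst-case bounds on favorable instances. Our comparisons concern the worst case for given $Q,K,\Delta,T$.

For the unconstrained product region, factored bandits [8] give regret of order $d\ln T/\Delta$, up to lower-order terms. Theorem 3 shows that constraints can force an additional $dK/\Delta$.

For identifying a near-optimal arm in a general finite set $\mathcal P$, Maiti, Xu and Jamieson [9] replace $\ln|\mathcal P|$ by $\ln(|\mathcal P|/d)$. This is still of order $K\ln Q$ for large regions with $K\ge 3$. Wang [10] obtains $O(d\sqrt T)$ for general stochastic linear bandits. Our confidence schedule follows [10], [11].

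**Adversarial bounds.** For $\chi=1$, the lower bound $\Omega(\sqrt{dKT})$ is due to Cohen, Hazan and Koren [12] and Ito et al. [13]. Audibert and Bubeck [14] matched this rate for $K=1$. To our knowledge, Theorem 2 is the first matching upper bound for arbitrary regions. Against adaptive adversaries, the logarithm is necessary in high-probability bounds [15].

**Techniques.** The proof of Theorem 2 uses the information ratio [16] with a general potential and minimax duality [17]. Algorithm 2 uses the variance bonus of [18]. Testing a candidate against the remaining arms follows the ideas of [19], [20].

Our blocks resemble dictionary compression by merging [21], and they satisfy a spread condition like that of [22]. The counting argument borrows fingerprints from [23] and weak expansion from [24]. We have not found the potential or Lemmas 1–3 in earlier work.

## III. Problem Model

A signal vector $a\in\{0,1\}^d$ has a single one in each of $K$ groups of $Q$ coordinates. The feasible region $\mathcal P$ is a known, fixed set of such vectors. Our upper bounds use only that each vector has at most $K$ ones. They therefore apply to any such family, with $Q=d/K\ge1$. Put $\kappa=\ln(eQ)$, so that $|\mathcal P|\le e^{K\kappa}$.

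The known horizon $T$ is divided into *intervals* of $\chi$ timesteps. The controller holds $a_t$ fixed during an interval and then observes the sum of the utilities $U_t\in[0,1]$. A general utility bound $U_{\max}$ is handled by rescaling. We consider two environments.

- **Stationary.** There is an unknown $u$ with $\mathbb E[U_t\mid\text{past},a_t]=u^\top a_t$. The optimum $a^*$ is unique, with value $u^*$. The *gap* of $a$ is $u^*-u^\top a$, and $\Delta$ is the smallest positive gap. Regret is $\mathbb E\sum_t(u^*-u^\top a_t)$.
- **Oblivious.** Arbitrary vectors $u_s$ are fixed in advance, one per interval. Given the past and the chosen $a$, the average utility in interval $s$ has mean $u_s^\top a$. Regret is the expected loss against the best fixed vector.

The letters $C,c$ denote positive absolute constants whose values may change, and $\ln_+=\max(\ln,0)$. For functions on a set of signal vectors, $\langle h,z\rangle=\sum_a h(a)z(a)$. A vector $x\in\mathbb R^d$ is also viewed as the function $a\mapsto x^\top a$.

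For a distribution $p$, write $\Sigma_p=\mathbb E_p[aa^\top]$ and let $H(p)$ be its entropy. Matrices are inverted on their ranges. By the Kiefer–Wolfowitz theorem [2, Thm. 21.1], every $\mathcal A\subseteq\mathcal P$ has a distribution $\rho_{\mathcal A}$ whose support spans $\operatorname{span}\mathcal A$ and which satisfies $\|a\|^2_{\Sigma_{\rho_{\mathcal A}}^{-1}}\le d$ for all $a\in\mathcal A$.

## IV. A Block-Based Combinatorial-MAB Framework

### A. The Potential and the Algorithms

Fix a nonempty $\mathcal A\subseteq\mathcal P$. A *parsing* $\pi$ assigns to each $a\in\mathcal A$ a partition $\pi(a)$ of its support into *blocks*. For a distribution $p$, let $q_B=\Pr_{a\sim p}[B\in\pi(a)]$. For $0<\beta\le Q$, define
$$\phi_\beta(q)=\begin{cases}q\ln\frac{e}{\beta q},&q\le1/\beta,\\ 1/\beta,&q>1/\beta,\end{cases}\qquad \Phi_\beta(p)=\min_\pi\sum_B\phi_\beta(q_B).$$
The function $\phi_\beta$ is concave and nondecreasing, with $\phi_\beta(0)=0$. Thus $\Phi_\beta$ is concave and nonnegative. Parsing into singletons gives $\Phi_\beta\le d\,\phi_\beta(1/Q)=K\ln(eQ/\beta)$.

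With $\ell_*=\lceil\log_4\kappa\rceil$, our potential is
$$\Phi=\frac H\kappa+\sum_{\ell=0}^{\ell_*}2^{-\ell}\,\Phi_{Q4^{-\ell}},\qquad\text{so that}\qquad 0\le\Phi\le CK.$$

**Proposition 1 (Curvature).** *For every distribution $p$ on $\mathcal A$, there is a matrix $N_p$ with $0\preceq N_p\preceq2\kappa I$ and $\operatorname{tr}N_p\le Cd$ such that the following holds. If $p+h$ and $p-h$ are distributions and $x\in\mathbb R^d$, then*
$$\langle h,x\rangle\le\Phi(p)-\frac{\Phi(p+h)+\Phi(p-h)}2+x^\top M_px,\qquad M_p=\Sigma_p^{1/2}N_p\Sigma_p^{1/2}.\tag{1}$$

The proof is in Section IV-B. For $z\in\mathbb R^{\mathcal A}$, let $\Psi(z)=\max_p\{\langle p,z\rangle+\Phi(p)\}$, with maximizer $p_z$. The function $\Psi$ is convex, $\Psi(z)\ge\max_az(a)$, and $\Psi(0)\le CK$. Since $\Phi-H/\kappa$ is concave, $p_z$ is unique and has full support. First-order optimality gives
$$\langle p,z\rangle+\Phi(p)\le\Psi(z)-\mathrm{KL}(p\|p_z)/\kappa\quad\text{for all }p.\tag{2}$$

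**Sampling.** The routine SAMPLE$(\rho,m)$ draws vectors $b$ independently from $\rho$ until $\sum bb^\top\succeq m\Sigma_\rho$. It then plays each drawn vector for one interval. It returns $\hat u=V^{-1}\sum_tU_ta_t$, where $V=\sum_ta_ta_t^\top\succeq m\chi\Sigma_\rho$. Computing $\hat u$ requires only the interval sums.

Suppose $\|b\|^2_{\Sigma_\rho^{-1}}\le R$ on the support of $\rho$ and $m\ge4R\ln(2d)$. By the matrix Chernoff bound [25, Thm. 1.1], $2m$ draws fail to suffice with probability at most $de^{-m/(4R)}\le1/2$. The expected number of draws is therefore at most $4m$. By Wald's identity, their expected total gap is at most $4m$ times the mean gap under $\rho$.

**Parameters.** Set
$$m=\lceil8\kappa d\ln(2d)\rceil,\qquad\lambda(\epsilon)=K+\ln_+(T\epsilon^2/d).$$
Let $\epsilon_0$ be the largest power of two with $\epsilon_0^2m\chi/d\le\kappa^{-4}/16$. Then $1/\epsilon_0=\Theta(\kappa^{5/2}\sqrt{\chi\ln(2d)})$.

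> **Algorithm 1: Outer loop.** Start with $\mathcal A=\mathcal P$. For $\epsilon=1/2,1/4,\dots$, run the following phase, stopping at time $T$.
> 1. If $\epsilon\ge\epsilon_0$, set $\delta=\epsilon$. If $\kappa\epsilon<\epsilon_0$, set $\delta=\kappa\epsilon$. Otherwise go to step 3.
> 2. *Eliminate.* Obtain $\hat u$ from SAMPLE$(\rho_{\mathcal A},m')$, where $m'=\lceil4d\ln(2d)+4d(K\kappa+\lambda(\delta))/(\chi\delta^2)\rceil$. Delete every vector whose estimate is more than $3\delta$ below the largest estimate. If only one remains, play it forever.
> 3. *Test,* if $\epsilon<\epsilon_0$. Obtain $\hat a$ from UPPER$(\mathcal A,\epsilon)$, and then $\bar u$ from UPPER$(\mathcal A\setminus\{\hat a\},\epsilon)$. Play $\hat a$ for $\lceil d\lambda(\epsilon)/(\chi\epsilon^2)\rceil$ intervals, and let $\hat y$ be its average utility. If $\hat y\ge\bar u+2\epsilon$, play $\hat a$ forever.

> **Algorithm 2: Inner loop, UPPER$(\mathcal A,\epsilon)$.** Set $\alpha=\epsilon m\chi/d$, $\sigma^2=\alpha\epsilon/d$, $\nu=\lceil\lambda(\epsilon)/(\alpha\epsilon)\rceil$ and $z=0$. Repeat the following $\nu$ times.
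> 1. Put $p=p_z$ and $\rho=(1-\frac1{2\kappa})p+\frac1{2\kappa}\rho_{\mathcal A}$.
> 2. Obtain $\hat u$ from SAMPLE$(\rho,m)$.
> 3. Add $\alpha\hat u^\top a+\sigma^2\|a\|^2_{\Sigma_\rho^{-1}}$ to $z(a)$, for every $a\in\mathcal A$.
>
> Return $\bar u=\max_az(a)/(\nu\alpha)$ and a vector $\hat a$ drawn from the average of the $\nu$ distributions $p$.

Elimination is run at an accuracy too coarse to isolate $a^*$ when $\Delta$ is small. Its role is to make the forced exploration in Algorithm 2 cheap. The test then certifies the optimum using a single upper confidence value.

### B. Curvature of the Potential

We show that the blocks of an optimal parsing cannot cancel one another, except in a small subspace. Lemmas 1 and 2 count the sets within which cancellation can occur.

**Lemma 1.** *Let $|S|=n\ge2$ and $o\in S$. Let $J$ be a symmetric real matrix indexed by $S$, with zero diagonal. Write $J(X,Y)=\sum_{i\in X,j\in Y}J_{ij}$, and suppose that*
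$$|J(X,S\setminus X)|\ge\sqrt{\min(|X|,n-|X|)}\quad\text{for all }X\subseteq S.$$
*Draw independent levels $L_j$ with $\Pr[L_j\ge k]=2^{-k}$ for $k\ge0$, and put $S_k=\{j:L_j\ge k\}$. Given the levels, one can order $S$, starting with $o$, and assign to each $j\ne o$ a context $\Gamma_j$ consisting of earlier elements. Each context is a singleton or a set $S_k$ with $k\ge1$, and*
$$\mathbb E\sum_{j\ne o}\ln_+\frac1{|J(j,\Gamma_j)|}\le Cn.$$

*Proof.* Give the pair $ij$ length $\ln_+(1/|J_{ij}|)$. The cut condition makes all shortest-path distances finite. Let $e_k(i)=0$ for $i\in S_k\cup\{o\}$, and $e_k(i)=\ln_+(1/|J(i,S_k)|)$ otherwise. Put
$$D_k(j)=\min_i\{e_k(i)+\operatorname{dist}(i,j)\}.$$

List $o$ first, and then process the elements in decreasing order of level. When $j$ is processed, all of $S_k$ with $k=L_j+1$ has been listed. Take a path attaining $D_k(j)$ and append its unlisted vertices in order. The initial vertex receives context $S_k$, and each other vertex receives its predecessor. This adds at most $D_k(j)$ to the sum.

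Conditionally on $j\notin S_k$, the level $L_j$ is independent of $S_k$. Hence
$$\mathbb ED_{L_j+1}(j)\le2\sum_{k\ge1}2^{-k}\,\mathbb ED_k(j).$$
It therefore suffices to prove $\mathbb ED_k(j)\le Ck2^{4k/5}$.

Fix $M\ge2^k$ and put $\gamma=M^{-5}$. Call a pair *weak* if $|J_{il}|<\gamma$, and let $x_i$ be the sum of the weak entries in row $i$. Let $X_{-1}=\emptyset$, and let $X_0$ contain the vertices at distance zero from $j$. Form $X_{s+1}$ from $X_s$ by adding all non-weak neighbors and then all vertices at distance zero from the resulting set. Every vertex of $X_s$ is within distance $5s\ln M$ of $j$. Stop at the first $s$ for which one of the following holds:

- $o\in X_s$;
- $|X_s|\ge M$;
- some $i\in X_s$ has $|x_i|\ge1/(4M)$.

This process does not depend on the levels.

Consider a step before stopping. Put $m_s=\min(|X_s|,n-|X_s|)\ge1$ and $n_s=|X_s\setminus X_{s-1}|$. The weak pairs leaving $X_s$ have a sum of absolute value at most $1/4+\gamma M^2\le1/2$. Every other leaving pair has $|J_{il}|<1$ and joins $X_s\setminus X_{s-1}$ to $X_{s+1}\setminus X_s$. Therefore $n_sn_{s+1}\ge\sqrt{m_s}/2$. It follows that $n_{s+1}\ge1$ and $n_s+n_{s+1}\ge m_s^{1/4}$.

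Since $|X_s|$ increases strictly, at most $2M^{4/5}$ of these steps have $m_s\le M^{4/5}$. Since $|X_s|<M$ before stopping, at most $2M^{4/5}+1$ have $m_s>M^{4/5}$. The process thus stops with $s\le5M^{4/5}$.

We claim that
$$\Pr[D_k(j)>30M^{4/5}\ln M]\le e^{-M2^{-k}}+CM^{-2}.\tag{3}$$
In the first stopping case the event is impossible. In the second, it requires $S_k$ to miss $X_s$, which has probability at most $e^{-M2^{-k}}$.

In the third case, the event requires that neither $i$ nor any non-weak neighbor of $i$ lies in $S_k$, and that $|J(i,S_k)|<\gamma$. It thus implies $|Y|<\gamma$, where
$$Y=\sum_{l:\,il\text{ weak}}J_{il}\mathbf 1\{l\in S_k\}.$$
We have $|\mathbb EY|\ge1/(4M^2)\ge2\gamma$. If the standard deviation of $Y$ is at most $M^{-3}$, Chebyshev's inequality gives $\Pr[|Y|<\gamma]\le64M^{-2}$.

Otherwise we use the Berry–Esseen theorem [26]. For independent centered summands bounded by $\gamma$, it bounds the Kolmogorov distance to the matching normal law by $C\gamma/\operatorname{sd}(Y)$. Hence $\Pr[|Y|<\gamma]\le C\gamma M^3=CM^{-2}$. This proves (3).

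Summing (3) over $M=2^k,2^{k+1},\dots$ gives $\mathbb ED_k(j)\le Ck2^{4k/5}$. ∎

Now let $\Omega$ be a finite set, with weights $\mu_i\ge0$ and vectors $v_i\in\mathbb R^r$ satisfying $\sum_i\mu_iv_iv_i^\top=I$. For $S\subseteq\Omega$, write
$$v(S)=\sum_{i\in S}v_i,\qquad W(S)=\sum_{i\in S}\|v_i\|^2,\qquad\mu(S)=\prod_{i\in S}\mu_i.$$
Call a set $S$ of size $n\ge2$ *cohesive* if $W(S)>0$, $\|v(S)\|^2\le W(S)$, and
$$|v(X)^\top v(S\setminus X)|\ge\tfrac18\sqrt{W(S)/n}\,\sqrt{\min(|X|,n-|X|)}\quad\text{for all }X\subseteq S.$$

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for every $n\ge2$,*
$$\sum_{S\text{ cohesive},\ |S|=n}W(S)\mu(S)\le C_0^{\,n}\,r.$$

*Proof.* Fix a cohesive $S$, and put $W=W(S)$ and $\tau=\frac18\sqrt{W/n}$. Apply Lemma 1 with $J_{ij}=v_i^\top v_j/\tau$ for $i\ne j$, taking as root an element of largest norm. Since $\|v(S)\|^2\le W$, we have $\mathbb E\|v(S_k)\|^2\le2^{-k}W$. By Markov's inequality, some outcome satisfies all of
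$$\sum_jL_j\le4n,\qquad\sum_{k\ge1}\|v(S_k)\|^2\le4W,\qquad\prod_{j\ne o}\big(v_j^\top v(\Gamma_j)\big)^2\ge\tau^{2(n-1)}e^{-Cn}.\tag{4}$$

A *scheme* on the labels $1,\dots,n$ consists of a root $o$, levels with sum at most $4n$, and a context index $g(j)$ for each $j\ne o$. There are $5n$ context indices: the $n$ singletons and the level sets with $1\le k\le4n$. We require that in some ordering starting with $o$, every assigned context contains only earlier labels.

For a tuple $\mathbf i\in\Omega^n$, let $z_g$ be the sum of the vectors in context $g$. With $0/0=0$, define
$$F(\mathbf i)=\|v_{i_o}\|^2\prod_{j\ne o}\frac{(v_{i_j}^\top z_{g(j)})^2}{\|z_{g(j)}\|^2}.$$
Sum out the labels in reverse order, using $\sum_i\mu_iv_iv_i^\top=I$. For each scheme this gives
$$\sum_{\mathbf i}\Big(\prod_j\mu_{i_j}\Big)F(\mathbf i)\le r.$$

Give a scheme weight $\omega=\prod_gn_g!/(n-1)!$, where $n_g$ is the number of labels with context $g$. There are $n$ roots, at most $2^{5n}$ level vectors and at most $2^{6n}$ count vectors $(n_g)$. The context assignments with given counts have total weight at most one. The total weight of all schemes is therefore at most $2^{12n}$.

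Each of the $n!$ labelings of a cohesive $S$ yields a tuple and a scheme satisfying (4). For these, $\sum_g\|z_g\|^2\le5W$. The multinomial theorem then gives $\omega^{-1}\prod_g\|z_g\|^{2n_g}\le(5W)^{n-1}$. Hence
$$\omega F\ge\frac Wn\,e^{-Cn}\Big(\frac{\tau^2}{5W}\Big)^{n-1}=\frac Wn\,e^{-Cn}(320n)^{-(n-1)}.$$
Since $n!\ge(n/e)^n$, the set $S$ contributes at least $C^{-n}W\mu(S)$ to a weighted sum that is at most $2^{12n}r$. ∎

**Lemma 3.** *Let $\mathcal T$ be a random subset of a finite set $\Omega$, with $|\mathcal T|\le K$ and $q_i=\Pr[i\in\mathcal T]$. Suppose that*
$$\Pr[S\subseteq\mathcal T]\le\frac e\beta\prod_{i\in S}(\beta q_i)\quad\text{whenever }|S|\ge2.\tag{5}$$
*Then $\sum_iq_ix_i^2\le2\,\mathbb E(\sum_{i\in\mathcal T}x_i)^2$ on a subspace of $\mathbb R^\Omega$ of codimension at most $C\beta K$.*

*Proof.* Discard the elements with $q_i=0$. Diagonalize the form $\mathbb E(\sum_{i\in\mathcal T}x_i)^2$ relative to $\sum_iq_ix_i^2$. It suffices to bound the number $r$ of eigenvalues below $1/2$.

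Put $A=8eC_0^2$ and $\mu_i=A\beta q_i$. Choose $\mu$-orthonormal eigenvectors $x^1,\dots,x^r$ for these eigenvalues, and set $v_i=(x_i^1,\dots,x_i^r)$. Then $\sum_i\mu_iv_iv_i^\top=I$. With $w=r/(A\beta)$, we have
$$\mathbb EW(\mathcal T)=w,\qquad\mathbb E\|v(\mathcal T)\|^2\le w/2.$$

Let $\psi(n)=\sqrt{n-\sqrt n}$, so that $\psi(1)=0$. Partition $\mathcal T$ into parts $S$ so as to minimize
$$\sum_S\Big(\|v(S)\|^2+\sqrt{W(S)}\,\psi(|S|)\Big).$$
We claim that every part of size $n\ge2$ with $W(S)>0$ is cohesive. Comparison with splitting it into singletons gives $\|v(S)\|^2\le W(S)$. Next, split it into $X$ and $S\setminus X$, of sizes $n_1\le n_2$. Optimality and Cauchy–Schwarz give
$$\begin{aligned}-2v(X)^\top v(S\setminus X)&\ge\sqrt{W(S)}\Big(\psi(n)-\sqrt{\psi(n_1)^2+\psi(n_2)^2}\Big)\\&\ge\sqrt{W(S)}\,\frac{\sqrt{n_1}+\sqrt{n_2}-\sqrt n}{2\sqrt n}\ \ge\ \frac14\sqrt{\frac{W(S)\,n_1}n}.\end{aligned}$$
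This proves the claim.

Comparison with the one-part partition bounds the total $W$-value of the singleton parts by $\|v(\mathcal T)\|^2+\sqrt{KW(\mathcal T)}$. Therefore
$$W(\mathcal T)\le\|v(\mathcal T)\|^2+\sqrt{KW(\mathcal T)}+\sum_{S\subseteq\mathcal T\text{ cohesive}}W(S).$$
By (5) and Lemma 2, the last sum has expectation at most $\frac{er}\beta\sum_{n\ge2}(C_0/A)^n\le w/4$. Taking expectations gives $w\le\frac34w+\sqrt{Kw}$. Hence $r\le16A\beta K$. ∎

*Proof of Proposition 1.* Fix $\beta$ and a parsing $\pi$ attaining $\Phi_\beta(p)$. Call a block *light* if $0<q_B\le1/(2\beta)$, and *heavy* if $q_B>1/(2\beta)$. There are at most $2\beta K$ heavy blocks.

Let $S$ be a set of at least two light blocks that occur together with probability $t>0$. Merge them wherever they all occur. By subadditivity, the merged block raises the objective by at most $\phi_\beta(t)$. By concavity, each $B\in S$ lowers it by at least $t\phi_\beta'(q_B)$. Since $\pi$ is optimal,
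$$\ln\frac e{\beta t}\ge\sum_{B\in S}\ln\frac1{\beta q_B}.$$
The light blocks of $\pi(a)$, for $a\sim p$, therefore satisfy (5).

Write $x(B)=\sum_{i\in B}x_i$. Require $x(B)=0$ on heavy blocks, and require the values on light blocks to lie in the subspace of Lemma 3. This defines a subspace of $\mathbb R^d$ of codimension at most $C\beta K$ on which
$$\sum_Bq_Bx(B)^2\le2x^\top\Sigma_px.$$

If $p\pm h$ are distributions, then $|h|\le p$. Thus $h_B=\sum_{a:B\in\pi(a)}h(a)$ satisfies $|h_B|\le q_B$. Use the same parsing to bound $\Phi_\beta(p\pm h)$ from above, and recall that $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$. We obtain
$$G_\beta:=\Phi_\beta(p)-\frac{\Phi_\beta(p+h)+\Phi_\beta(p-h)}2\ge\sum_{B\text{ light}}\frac{h_B^2}{2q_B}.$$
Since $\langle h,x\rangle=\sum_Bh_Bx(B)$, Cauchy–Schwarz gives
$$\langle h,x\rangle\le2\sqrt{G_\beta}\,\|\Sigma_p^{1/2}x\|\tag{6}$$
on our subspace. For entropy in place of $\Phi_\beta$, the same calculation with individual signal vectors gives (6) for every $x$.

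As $|h|\le p$, the left side of (6) depends only on $y=\Sigma_p^{1/2}x$. For $\ell\le\ell_*$, let $E_\ell$ be the intersection of the images under $\Sigma_p^{1/2}$ of the subspaces for $\beta=Q4^{-j}$, $\ell\le j\le\ell_*$. Let $E_{\ell_*+1}$ be the range of $\Sigma_p$, and let $E_{-1}=\{0\}$. These spaces increase with $\ell$, and $E_\ell$ has codimension at most $Cd4^{-\ell}$ in $E_{\ell_*+1}$. The orthogonal projection $\Pi_\ell$ onto $E_\ell\cap E_{\ell-1}^\perp$ thus has rank at most $Cd4^{-\ell}$.

Put $c_\ell=2^{-\ell}$ for $\ell\le\ell_*$ and $c_{\ell_*+1}=1/\kappa$. Apply (6) to each $\Pi_\ell y$, using entropy at the last level, and use $2\sqrt G\,s\le c_\ell G+s^2/c_\ell$. Summing gives (1) with $N_p=\sum_\ell\Pi_\ell/c_\ell$. This matrix has norm at most $2\kappa$ and trace at most $Cd$. ∎

### C. Regret Analysis

**Theorem 1 (Regret Bound).** *For every feasible region and every stationary environment with a unique optimum, Algorithm 1 satisfies*
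$$\mathrm{Regret}\le C\left[\frac d\Delta\Big(K+\ln_+\frac{T\Delta^2}d\Big)+\frac{dK\kappa}{\max(\Delta,\epsilon_0)}+\chi d\ln(2d)\right].$$
*The algorithm does not need to know $\Delta$.*

The last two terms are at most $C\chi dK\ln^3(2d)\,\kappa$, whatever $T$ and $\Delta$ are. Replacing $\max(\Delta,\epsilon_0)$ by $\Delta$ recovers the order of the phased-elimination guarantee. For small gaps, the improvement over that guarantee is a factor of order $\ln Q$ whenever $\ln(T\Delta^2/d)=O(K)$.

We first bound the effect of one batch of noise on $\Psi$.

**Lemma 4.** *Let $p=p_z$, let $\rho\ge p/2$ be a distribution, and put $\Sigma=\Sigma_\rho$. Suppose that $\|a\|^2_{\Sigma^{-1}}\le R$ on $\mathcal A$, that $\sum_{i=1}^nx_ix_i^\top\preceq s^2\Sigma^{-1}$, and that $2\kappa^3s^2R\le1$. For independent uniform signs $\varepsilon_i$, the vector $X=\sum_i\varepsilon_ix_i$ satisfies*
$$\mathbb E\Psi(z+X)\le\Psi(z)+Cs^2d.$$

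*Proof.* Put $p'=p_{z+X}$. Optimality of $p'$ and (2) give $\mathrm{KL}(p'\|p)\le\kappa\langle p'-p,X\rangle$. The Gibbs variational inequality gives
$$2\kappa\langle p',X\rangle\le\mathrm{KL}(p'\|p)+\ln\langle p,e^{2\kappa X}\rangle.$$
Combine these inequalities and take expectations. Since $\mathbb E_p\|a\|^2_{\Sigma^{-1}}\le2d$, we get
$$\mathbb E\,\mathrm{KL}(p'\|p)\le\ln\mathbb E_p\exp\big(2\kappa^2s^2\|a\|^2_{\Sigma^{-1}}\big)\le8\kappa^2s^2d.\tag{7}$$

Reveal the signs in an independent uniformly random order. Let $p_k$ be the conditional mean of $p'$ after $k$ revelations, and put $\zeta_k=\sum_a(p_k(a)-2p(a))_+$. We have $(t-2)_+\le2(t\ln t-t+1)$ for $t\ge0$. Convexity of KL and (7) then give $\mathbb E\zeta_k\le16\kappa^2s^2d$.

The matrix $\Sigma^{-1/2}\Sigma_{p_k}\Sigma^{-1/2}$ is at most $4I$ plus a positive semidefinite matrix of trace at most $R\zeta_k$. It has the same nonzero eigenvalues as $Z=\Sigma_{p_k}^{1/2}\Sigma^{-1}\Sigma_{p_k}^{1/2}$, so $\operatorname{tr}(Z-4I)_+\le R\zeta_k$. Consequently,
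$$\mathbb E\operatorname{tr}(\Sigma^{-1}M_{p_k})=\mathbb E\operatorname{tr}(N_{p_k}Z)\le Cd+2\kappa R\,\mathbb E\zeta_k\le Cd.\tag{8}$$

Let $i$ be the index revealed at step $k+1$. Then $p_{k+1}=p_k+\varepsilon_ih$, where $h$ is determined by $i$ and the earlier revelations. Since $i$ is uniform and independent of the signs,
$$\mathbb E\langle h,x_i\rangle=\mathbb E\langle p',\varepsilon_ix_i\rangle=\tfrac1n\mathbb E\langle p',X\rangle.$$
For $k<n'=\lceil n/2\rceil$, at least half of the indices remain. The conditional mean of $x_ix_i^\top$ is therefore at most $(2s^2/n)\Sigma^{-1}$.

Apply (1) at $p_k$ with $x=(n/n')x_i$, and sum over $k<n'$. By (8) and concavity,
$$\mathbb E\langle p',X\rangle\le\Phi(p_0)-\mathbb E\Phi(p_{n'})+Cs^2d\le\Phi(p_0)-\mathbb E\Phi(p')+Cs^2d.$$
Finally, $\mathbb E\Psi(z+X)=\langle p_0,z\rangle+\mathbb E\langle p',X\rangle+\mathbb E\Phi(p')$, and $\langle p_0,z\rangle+\Phi(p_0)\le\Psi(z)$. ∎

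**Lemma 5.** *Let $\epsilon\le\epsilon_0$, $\lambda=\lambda(\epsilon)$ and $u_{\mathcal A}=\max_{a\in\mathcal A}u^\top a$. Suppose that all values on $\mathcal A$ are within $5\kappa\epsilon$ of $u_{\mathcal A}$. Then* UPPER$(\mathcal A,\epsilon)$ *has the following properties.*

1. *$\Pr[\bar u\le u_{\mathcal A}-s\epsilon]\le e^{-s\lambda}$ for all $s\ge0$.*
2. *Both $\mathbb E(\bar u-u_{\mathcal A})_+$ and $\mathbb E[u_{\mathcal A}-u^\top\hat a]$ are at most $C\epsilon$.*
3. *Its expected duration is at most $Cd\lambda/\epsilon^2$, and its expected regret against $u_{\mathcal A}$ is at most $Cd\lambda/\epsilon$.*

*Proof.* Condition on the past and on the vectors drawn for one batch, and put $\Sigma=\Sigma_\rho$. The increment of $z$ is
$$a\mapsto\alpha u^\top a+\sigma^2\|a\|^2_{\Sigma^{-1}}+X^\top a,\qquad X=\sum_t\xi_tx_t,$$
where $x_t=\alpha V^{-1}a_t$ and the $\xi_t=U_t-u^\top a_t\in[-1,1]$ are martingale differences. Also $\sum_tx_tx_t^\top=\alpha^2V^{-1}\preceq\sigma^2\Sigma^{-1}$.

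Thus $\mathbb Ee^{-X^\top a}\le\exp(\sigma^2\|a\|^2_{\Sigma^{-1}}/2)$. For fixed $a$, the process $\exp(j\alpha u^\top a-z(a))$, indexed by the number $j$ of batches, is a supermartingale. Apply Markov's inequality to a best vector in $\mathcal A$ and use $\nu\alpha\ge\lambda/\epsilon$. This proves property 1.

Here $\|a\|^2_{\Sigma^{-1}}\le R=2\kappa d$ and $\alpha\epsilon\le\kappa^{-4}/16$. Lemma 4 therefore applies to the vectors $2x_t$, with $s=2\sigma$. Replacing the $\xi_t$ by independent signs, from last to first, can only increase the expectation of a convex function. Hence
$$\mathbb E\Psi(z+2X)\le\Psi(z)+C\sigma^2d.$$

Put $g(a)=u_{\mathcal A}-u^\top a$ and $f(a)=2\sigma^2\|a\|^2_{\Sigma^{-1}}-2\alpha g(a)$. Both terms of $f$ have magnitude at most $1/\kappa$. For $x,y\in[0,1]$ we have $e^{x-y}-1\le2x-y/2$. So (2) and the Gibbs inequality give
$$\Psi(z+f)-\Psi(z)\le\kappa^{-1}\ln\langle p,e^{\kappa f}\rangle\le8\sigma^2d-\alpha\langle p,g\rangle.$$
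The new state is the average of $z+2X$ and $z+f$, plus the constant $\alpha u_{\mathcal A}$. By convexity, the expected increase of $\Psi$ is at most
$$\alpha u_{\mathcal A}-\tfrac\alpha2\langle p,g\rangle+C\alpha\epsilon.$$

Sum over the batches, divide by $\nu\alpha$, and use $\Psi(0)\le CK\le C\nu\alpha\epsilon$. We obtain
$$\mathbb E\bar u+\tfrac12\mathbb Eg(\hat a)\le u_{\mathcal A}+C\epsilon.$$
Property 1 gives $\mathbb E(u_{\mathcal A}-\bar u)_+\le\epsilon$, and property 2 follows.

For property 3, note that $\nu m\chi\le2d\lambda/\epsilon^2$ and $\langle\rho,g\rangle\le\langle p,g\rangle+5\epsilon/2$. The bounds for SAMPLE and property 2 complete the proof. ∎

*Proof of Theorem 1.* Gaps are nonnegative, so we may charge every phase in full, even if it is cut off at time $T$. Put $f(\epsilon)=d\lambda(\epsilon)/\epsilon$. The function $\lambda$ is nondecreasing, and $\lambda(t\epsilon)\le\lambda(\epsilon)+2\ln t$ for $t\ge1$. For any constant $c$, the sum of $f(\epsilon)$ over dyadic $\epsilon\ge c\Delta$ is therefore $O(f(\Delta))$.

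*Eliminations.* Call an elimination *accurate* if all its estimates have error at most $\delta$. By Azuma's inequality and a union bound, it is inaccurate with probability at most $e^{-\lambda(\delta)}\le d/(T\delta^2)$. An accurate elimination keeps every active vector of gap at most $\delta$, and leaves only gaps at most $5\delta$.

Successive values of $\delta$ decrease by at most a factor of two. If all earlier eliminations were accurate, the current one starts with gaps at most $10\delta$ and takes place only if $\Delta\le10\delta$. A first failure at this step causes at most $10\delta T$ further regret, which is at most $10d/\delta$ in expectation. Including this charge, the step costs at most
$$C\big[dK\kappa/\delta+f(\delta)+\chi d\ln(2d)\,\delta\big].$$

From now on we count regret only while all eliminations are accurate. The steps with $\delta\ge\epsilon_0$ have a total cost within the claimed bound, as does the sum of all the terms $\chi d\ln(2d)\delta$. Each remaining step has $\delta=\kappa\epsilon$, so its other terms are at most $Cf(\epsilon)$.

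*Cost of a test.* At a test, the latest elimination had $\delta\le\min(\epsilon_0,\kappa\epsilon)$, so Lemma 5 applies to both calls. The best vector of $\mathcal A\setminus\{\hat a\}$ has gap at most $5\Delta$. This is clear if a vector of gap $\Delta$ is still active. Otherwise $\Delta>\delta$, and all active gaps are at most $5\delta$. By Lemma 5, the test costs at most $Cf(\epsilon)(1+\Delta/\epsilon)$.

Suppose that $\hat a$ has gap $t\epsilon>0$. Committing to it requires either $\hat y-u^\top\hat a$ or $u^*-\bar u$ to be at least $(1+t/2)\epsilon$. By the Azuma–Hoeffding inequality and Lemma 5, this has probability at most $2e^{-(1+t/2)\lambda(\epsilon)}$. The expected cost of a wrong commitment is thus at most $2T\epsilon e^{-\lambda(\epsilon)}\le2d/\epsilon$.

*Termination.* If $\Delta>5\epsilon_0$, elimination leaves only $a^*$ before any test, and we are done. Otherwise, for a small constant $c$, every phase with $\epsilon\le c\Delta$ that is not ended by elimination contains a test.

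In such a test, Lemma 5 and Markov's inequality show that each of the following fails with probability at most $C\epsilon/\Delta$:

- $\hat a=a^*$;
- given $\hat a=a^*$, that $\bar u\le u^*-3\Delta/4$;
- given $\hat a=a^*$, that $\hat y\ge u^*-\Delta/4$ (here by Azuma–Hoeffding).

For $c$ small enough, the test therefore commits with probability at least $7/8$. The $j$th such phase is reached with probability at most $8^{1-j}$, and it costs at most $C4^jf(\Delta)$. These costs sum to $Cf(\Delta)$. The phases with $c\Delta<\epsilon<\epsilon_0$ also cost $Cf(\Delta)$ in total. ∎

### D. Arbitrarily Varying Utilities

**Theorem 2.** *For every feasible region and horizon, there is a policy with $\mathrm{Regret}\le C\sqrt{dK\chi T}$ in every oblivious environment.*

*Proof.* Let $n=T/\chi$. After each interval, the controller draws a bit whose success probability is the observed average utility, and it uses only these bits. There are finitely many deterministic policies of this kind, and their regrets depend only on $(u_s)$. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior on $(u_s)$.

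Let $a^*$ be a best fixed vector for the sequence, and let $p$ be its posterior at the start of interval $s$. Play $b\sim p$. Conditionally on the past, put $\theta_a=\mathbb E[u_s\mid a^*=a]-\mathbb Eu_s$. The expected regret per timestep is $r=\sum_ap(a)\theta_a^\top a$.

Let $h_b(a)=p(a)\theta_a^\top b$, and let $w$ be the probability that the next bit is one. The next posterior is $p+h_b/w$ with probability $w$, and $p-h_b/(1-w)$ otherwise. If $w\in\{0,1\}$, then $h_b=0$. Both $p\pm h_b$ lie on the segment between the two posteriors. By concavity, the expected decrease of $\Phi$ is at least $\Phi(p)-\frac12[\Phi(p+h_b)+\Phi(p-h_b)]$.

Apply (1) with $x=\eta\Sigma_p^{-1}b$. Averaging over $b$ gives $\mathbb E\langle h_b,x\rangle=\eta r$ and $\mathbb E\,x^\top M_px\le\eta^2\operatorname{tr}N_p\le C\eta^2d$. Summing over intervals, the regret is at most $\chi(CK/\eta+C\eta dn)$. Take $\eta=\sqrt{K/(dn)}$. ∎

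## V. Lower Bounds

**Theorem 3.** *Let $Q\ge2$ be an integer, $0<\Delta\le\min\{1/4,1/(dK)\}$ and $T\ge2dK/\Delta^2$. There is a region of signal vectors on which every policy has*
$$\mathrm{Regret}\ge c\,\frac d\Delta\Big(K+\ln\frac{T\Delta^2}d\Big)$$
*in some stationary environment with a unique optimum and gap at least $\Delta$. This holds even when $\chi=1$.*

*Proof.* We construct one region for each of the two terms and use the region for the larger term. All utilities are Bernoulli.

*The logarithmic term.* This is the standard change of measure. Take a reference vector and the $K(Q-1)\ge d/2$ vectors that differ from it on exactly one resource. They are linearly independent, so any assignment of means is realizable.

In environment $0$, the reference has mean $1/4+\Delta$ and the others have mean $1/4$. Environment $j$ raises the mean of vector $j$ by $2\Delta$. Let $n_j$ count the plays of vector $j$, and let $\varrho d/\Delta$ be the largest regret over these environments. The Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$, applied to $E=\{n_j>T/2\}$, gives
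$$\frac{4\varrho d}{T\Delta^2}\ge\frac12\exp(-22\Delta^2\,\mathbb E_0n_j).$$
Since $\varrho d/\Delta\ge\Delta\sum_j\mathbb E_0n_j$, we get $44\varrho+\ln(8\varrho)\ge\ln(T\Delta^2/d)$. Hence $\varrho\ge\frac1{52}\ln(T\Delta^2/d)$.

This also settles the case of bounded $K$. Assume from now on that $K$ exceeds a sufficiently large absolute constant.

*A product model.* Let $v$ be uniform over all $Q^K$ signal vectors, and let $y_t=2U_t-1$ have mean $g\,a_t^\top v$. Set $\tau=1/2000$, and suppose that $Kg\le1/2$ and $g^2n\le\tau^2Q$. Fix a deterministic policy, and let $\mathcal H$ be its history over $n$ steps.

Let $v_k$ denote the choice of $v$ on resource $k$. Condition on the other choices $v_{-k}$, and compare with the environment in which resource $k$ has no bonus. Its KL divergence to the environment $v_k=q$ is at most $2g^2$ times its expected number of plays of $(k,q)$. By Pinsker's and Jensen's inequalities, the law of $(v_k,\mathcal H)$ is within total variation $\tau$ of a law under which $v_k$ is uniform and independent of $\mathcal H$. Hence
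$$\mathbb E\sum_{t\le n}a_t^\top v\le(1/Q+\tau)nK\le0.6\,nK.\tag{9}$$

The posterior of $v_k$ given $(v_{-k},\mathcal H)$ is also at expected total variation distance at most $2\tau$ from uniform. We have $x\ln x\le\kappa(x-1)_+$ on $[0,Q]$. Independence of the coordinates therefore gives the mutual information bound
$$I(v;\mathcal H)\le\sum_kI(v_k;\mathcal H\mid v_{-k})\le2\tau\kappa K\le6\tau K\ln Q.$$

Let $w_{\mathcal H}$ be the posterior density of $v$ relative to the uniform law, and put $R=Q^{K/16}$. Since $\mathbb E(\ln w_{\mathcal H}(v))_+\le I(v;\mathcal H)+1$, we have $\Pr[w_{\mathcal H}(v)>R]\le0.1$. Define
$$B_{\mathcal H}=\Big\{v:\sum_{t\le n}a_t^\top v\le0.9\,nK\Big\}.$$
By (9) and Markov's inequality,
$$\Pr[v\in B_{\mathcal H},\ w_{\mathcal H}(v)\le R]\ge1/3-0.1.\tag{10}$$

*Passing to a code.* The product model has gaps of order $g$. To raise them to order $Kg$, we restrict $v$ to a code that imitates the uniform law.

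Draw $N=\lceil Q^{K/4}\rceil$ independent uniform signal vectors. Two of them differ on fewer than $K/20$ resources with probability at most $2^{0.3K}Q^{-0.95K}\le Q^{-0.65K}$.

Consider the sets $\{v:f_1(v)>0,\ f_2(v)\ge0\}$, where $f_1,f_2$ are polynomials of degree at most two. They have VC dimension $O(d^2)$. For a class of VC dimension $D$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{D/N}$ [27, Thm. 8.3.23].

For large $K$ there is thus a sample $\mathcal P$ with two properties. Its vectors differ pairwise on at least $K/20$ resources. It also reproduces the uniform probability of each such set to within $0.01/R$. This choice of $\mathcal P$ does not depend on the policy.

Take $g=40\Delta/K$ and $n=\lfloor\tau^2Q/g^2\rfloor\le T$. For $v\in\mathcal P$, the unique optimum is $v$ and the gap is at least $\Delta$. Since $\Delta\le1/(dK)$, we have $Kg\le1/2$ and $n(Kg)^3\le\ln2$.

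The likelihood of $\mathcal H$ is proportional to $\prod_t(1+y_tg\,a_t^\top v)$. For $|x|\le1/2$, we have $|\ln(1+x)-x+x^2/2|\le|x|^3$. So $w_{\mathcal H}$ is within a factor of two of a function $\tilde w_{\mathcal H}$ whose logarithm is quadratic in $v$. Integrating over the level sets of $\tilde w_{\mathcal H}$ gives, for every history,
$$\mathbb E_{v\sim\mathcal P}\big[w_{\mathcal H}\mathbf 1_{B_{\mathcal H}}\big]\ge\tfrac12\Big(\mathbb E_{v\sim\mathrm{unif}}\big[\min(\tilde w_{\mathcal H},R)\mathbf 1_{B_{\mathcal H}}\big]-0.01\Big).$$

Average this over the law of $\mathcal H$ in the product model. The left side becomes the probability that $v\in B_{\mathcal H}$ when $v$ is uniform on $\mathcal P$. By (10), the right side is at least $\frac12(\frac12(\frac13-0.1)-0.01)>0.05$.

On this event the regret is at least $gnK/20=2n\Delta\ge c\,dK/\Delta$. The bound holds for every deterministic policy under a fixed prior, and so it holds for randomized policies too. ∎

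**Corollary 1.** *Let $Q\ge2$, $\Delta\le1/(\chi d^2)$ and $T\ge2dK/\Delta^2$. In the worst case over regions, the minimax regret over stationary environments with a unique optimum and gap at least $\Delta$ is*
$$\Theta\left(\frac{QK}\Delta\Big(K+\ln\frac{T\Delta^2}{QK}\Big)\right).$$

*Proof.* The last two terms of Theorem 1 are $O(dK/\Delta)$ in this range. Increasing the gap raises the first term by at most a constant factor. Theorem 3 gives the lower bound. ∎

Inequality (9) also recovers the lower bound of [12], [13] in our model. Use the full product region, let the utility be constant within each interval, and take $n=T/\chi$ and $g=\min\{1/(2K),\tau\sqrt{Q/n}\}$. The regret is then at least $c\min\{T,\sqrt{dK\chi T}\}$. For $Q\ge2$, Theorem 2 and the trivial bound $T$ are therefore jointly optimal in the worst case over regions.

## VI. Concluding Remarks

With aggregate feedback, searching an arbitrary region of signal vectors costs a factor of $K$ rather than $K\ln Q$. This determines the optimal worst-case regret for stationary utilities with a unique optimum, small gaps and long horizons. It also determines the optimal worst-case expected regret against oblivious adversaries.

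Evaluating our potential involves a minimum over all parsings, and we do not know an efficient implementation. We have not determined the optimal additive terms in Theorem 1. That theorem also does not cover tied optima, regions that change over time, or the gains available from informative side information.
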